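# How Fast Can Guidance Unmask in Masked Discrete Diffusion Models

Claude

*Autonomous unpublished manuscript*

**Abstract.** He, Rojas and Tao solved masked discrete diffusion with classifier-free guidance (CFG) for one and two tokens, and found total variation (TV) decay that is double-exponential in the guidance strength $w$. We solve the same dynamics for any number $D$ of tokens and characterize every TV curve that can occur. We then identify the fastest curve, which is optimal at all times simultaneously. For a class of weight $a$, its decay rate is exactly $\min_{1\le k\le D}(k!\,a^{-w})^{1/k}$. This rate is linear in $w$ until $w\ln(1/a)$ reaches $D$, and exponential only afterwards. On long sequences, double-exponential decay therefore requires guidance proportional to the length, and we find the sharp threshold. We also settle their conjecture that guidance favors the more private regions of a class. Points whose tokens are all private receive the largest weight, but the supports force no ordering among the remaining privacy levels.

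## 1 Introduction

Masked diffusion models generate a sequence by starting from mask symbols and revealing tokens at random times [1, 2, 3]. Conditional generation usually relies on classifier-free guidance [4], which extrapolates from an unconditional model past a conditional one. In continuous spaces, solvable examples show that this does not sample the tilted distribution that motivates it [5, 6].

For discrete models, Nisonoff et al. [7] apply CFG to the transition rates, which changes both what is generated and how quickly. He, Rojas and Tao [8] computed the resulting densities for $D=1$ and $D=2$. They reported a TV decay rate exponential in $w$, stated a conjecture on the sampled distribution for general $D$, and left higher dimensions open. Rojas et al. [9] linked fast unmasking to poor sample quality and studied guidance schedules, again with theory for one and two tokens.

We keep the setting of [8], with exact scores and exact simulation, and remove the restriction on $D$. We address two questions.

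> **Question 1.** *How much can guidance accelerate the generation of $D$ tokens?*

We solve the dynamics (Theorem 1) and describe all possible TV curves (Theorem 2). Our main result, Theorem 3, gives their exact pointwise minimum. If $\mathcal Z$ is the normalizing constant of the tilted distribution, the largest possible decay rate is
$$\min_{1\le k\le D}(k!\,\mathcal Z)^{1/k}.$$
For $D=1$ this is the rate $\mathcal Z$ found in [8]. For $D\ge\ln\mathcal Z$ it is only about $\ln \mathcal Z$. A three-symbol vocabulary achieves the optimal curve up to a constant factor in $w$, and no guidance schedule bounded by $w$ beats its mean completion time.

> **Question 2.** *What do the supports of the classes determine about the generated samples?*

We find the exact range of the weight that guidance gives to a point, in terms of which of its marginals are shared with other classes (Theorem 4). Only single-token marginals constrain the weight. In particular, for every $D\ge2$, strong guidance can move all the mass into the overlap between classes even when a private region exists.

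We use the mixture model of [8] throughout.

**Assumption 1.** The data distribution is $p=\sum_{k=1}^M a_k\,p(\cdot|z_k)$ with all $a_k>0$, where $p(\cdot|z_k)$ has support $\mathcal X_k\subset\{1,\dots,N-1\}^D$. The target class is $z=z_1$, and we write $\mu=p(\cdot|z)$ and $a=a_1$.

**Paper Organization.** Section 2 sets up the model and Section 3 recalls the unguided dynamics. Section 4 states the results, Section 5 evaluates them on examples, and Section 6 concludes. Appendix A discusses related work and the origin of our tools. Appendices B–E contain the proofs.

## 2 Preliminaries

### 2.1 Notations

The state space is $S=\{1,\dots,N\}^D$. The symbol $N$ is the mask, $\mathbf N=(N,\dots,N)$, and $m(x)$ counts the masks in $x$. For a distribution $\nu$ on mask-free sequences, $\nu(x)$ is the probability of agreeing with $x$ on its unmasked coordinates. If $y$ arises from $x$ by filling one mask, we call $y$ a *child* of $x$, write $x\to y$, and set $\nu(y|x)=\nu(y)/\nu(x)$.

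We write $u\vee v=\max(u,v)$ and $e_\ell(u)=e^{-\ell u}$, and $*$ denotes convolution on $[0,\infty)$. The variables $E_1,\dots,E_D$ are independent exponentials of mean one.

### 2.2 Discrete Diffusion Models

The forward process masks each coordinate independently at rate one. Let $p_t$ and $\mu_t$ be its laws when started from $p$ and $\mu$. The corresponding reverse rates from $x$ to a child $y$ are $\bar Q_t(y,x)=p_t(y)/p_t(x)$ and $\bar Q^z_t(y,x)=\mu_t(y)/\mu_t(x)$. There are no other reverse transitions.

### 2.3 Discrete Diffusion Models with CFG

For $w>0$, the guided rates of [7] are $\hat Q_t(y,x)=\bar Q_t(y,x)^{-w}\bar Q^z_t(y,x)^{1+w}$, taken to be zero when $\mu(y)=0$. The diagonal makes each column sum to zero. The sampling dynamics is
$$\frac{d q_t}{dt}=\hat Q_{T-t}\,q_t,\qquad q_0=\delta_{\mathbf N},\tag{1}$$
and the sampled distribution is $q_T=\lim_{t\uparrow T}q_t$. The process stays in $\mathcal R=\{x:\mu(x)>0\}$, so from now on all states and children are taken in $\mathcal R$.

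Define the class posterior $h$ and the tilted marginals $\phi$ by
$$h(x)=\frac{a\mu(x)}{p(x)}\in(0,1],\qquad \phi(x)=p(x)^{-w}\mu(x)^{1+w}=\mu(x)\Big(\frac{h(x)}a\Big)^w .$$
The tilted distribution on $\mathcal X_1$ is $p^{z,w}=\phi/\mathcal Z$, where $\mathcal Z=\sum_{x\in\mathcal X_1}\phi(x)$. Jensen's inequality and $h\le1$ give $1\le\mathcal Z\le a^{-w}$.

## 3 Analysis of Masked Discrete Diffusion Models without Guidance

The facts in this section are known [8, 10, 11]. Independent masking gives
$$p_t(x)=e^{-(D-m(x))t}(1-e^{-t})^{m(x)}p(x),\qquad \bar Q_t(y,x)=\frac{e^{-t}}{1-e^{-t}}\,p(y|x),$$
and likewise for $\mu$. The time factor disappears in the clock
$$s=s(t)=-\ln r(t),\qquad r(t)=\frac{1-e^{-(T-t)}}{1-e^{-T}},$$
which runs from $0$ to $\infty$ as $t$ runs from $0$ to $T$. In this clock, each token is revealed at rate one. The probability that a mask remains at time $t$ is therefore
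$$\mathbb P\Big(\sum_{m=1}^D \frac{E_m}{m}>s\Big)=1-(1-r(t))^D.\tag{2}$$

## 4 Analysis of Masked Discrete Diffusion Models with CFG

### 4.1 Density evolution for any number of tokens

In the clock $s$, the dynamics (1) is a time-homogeneous Markov chain $(X_s)$. With $\rho(y,x)=h(y)/h(x)=\mu(y|x)/p(y|x)$, its jump rates and exit rates are
$$R(y,x)=\frac{\phi(y)}{\phi(x)}=\mu(y|x)\,\rho(y,x)^w,\qquad \Lambda(x)=\sum_{y:\,x\to y}R(y,x).\tag{3}$$
Mask-free states have $\Lambda=0$. Call a state with at least one mask *flat* if $h(y)=h(x)$ for all its children.

**Lemma 1.** *If $m(x)\ge1$, then $\Lambda(x)\ge m(x)$, with equality exactly when $x$ is flat. If no child has $h(y)>h(x)$, then $x$ is flat.*

For a state $x$ with $m$ masks, let $\Gamma(x)$ be the set of the $(D-m)!$ paths $\mathbf N=x^D\to x^{D-1}\to\dots\to x^m=x$.

**Theorem 1.** *For every $D\ge1$, $0\le t<T$ and $x\in\mathcal R$ with $m$ masks,*
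$$q_t(x)=\phi(x)\sum_{\Gamma(x)}\big(e_{\Lambda(x^D)}*\dots*e_{\Lambda(x^m)}\big)(s(t)).\tag{4}$$
*The sampled distribution is*
$$q_T(x)=\mathcal Z\,p^{z,w}(x)\sum_{\Gamma(x)}\prod_{m=1}^D\frac1{\Lambda(x^m)},\qquad x\in\mathcal X_1.\tag{5}$$

**Remark 1 (One and two tokens).** For $D=1$ we have $\Lambda(\mathbf N)=\mathcal Z$. For $D=2$, the coefficients $c_{x_1}$, $d_{x_2}$ and $-\lambda^{z,w}_{NN}$ of [8] are $\Lambda(x_1,N)$, $\Lambda(N,x_2)$ and $\Lambda(\mathbf N)$. Evaluating the convolutions recovers the densities of [8]. Formula (4) also covers coinciding exit rates.

### 4.2 Optimal convergence rates

The exit rates cannot all be large, because their product along the sampled path has mean $D!\,\mathcal Z$. Apart from Lemma 1 and the fixed initial state, this is the only constraint on them.

**Theorem 2 (All convergence curves).** *Fix $D\ge1$, $w>0$ and $\zeta\ge1$. For a function $V$ on $[0,T)$, the following are equivalent.*

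1. *$V(t)=\mathrm{TV}(q_t,q_T)$ for some data distribution with $\mathcal Z=\zeta$ on some finite vocabulary.*
2. *$V(t)=\mathbb P\big(\sum_{m=1}^D E_m/\Lambda_m>s(t)\big)$ for a finitely valued random vector $(\Lambda_1,\dots,\Lambda_D)$, independent of $(E_m)$, such that*
$$\Lambda_D\text{ is deterministic},\qquad\Lambda_m\ge m\ \text{ for all }m,\qquad \mathbb E\prod_{m=1}^D\Lambda_m=D!\,\zeta.\tag{6}$$

To describe the fastest of these curves, define for $\zeta\ge1$
$$\lambda_D^*(\zeta)=\min_{1\le k\le D}(k!\,\zeta)^{1/k},\qquad \Phi_D(\zeta,s)=\mathbb P\Big(\sum_{m=1}^D\frac{E_m}{m\vee\lambda^*_D(\zeta)}>s\Big).$$
Equivalently, $\lambda^*_D(\zeta)$ is the unique $\lambda\ge1$ with
$$\prod_{m=1}^D\frac{m\vee\lambda}{m}=\max_{1\le k\le D}\frac{\lambda^k}{k!}=\zeta.\tag{7}$$

**Theorem 3 (The fastest curve).** *For every $D\ge 1$, $w>0$, $0<t<T$ and every data distribution,*
$$\Phi_D(a^{-w},s(t))\le\Phi_D(\mathcal Z,s(t))\le \mathrm{TV}(q_t,q_T)\le1-(1-r(t))^D.\tag{8}$$
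*The middle inequality is an equality if and only if $\Lambda(x)=m(x)\vee\lambda_D^*(\mathcal Z)$ at every $x\in\mathcal R$ that has a mask. For every $D$, $w$ and $a\in(0,1)$, a single data distribution makes the first two inequalities equalities for all $t$.*

**Corollary 1.** *Let $L=\ln\mathcal Z\le w\ln(1/a)$.*

1. *For all $t<T$, $\mathrm{TV}(q_t,q_T)\ge r(t)^{\lambda_D^*(\mathcal Z)}$. The decay rate $\lim_{t\uparrow T}\ln \mathrm{TV}(q_t,q_T)/\ln r(t)$ exists, and its maximum over data with the given $\mathcal Z$ is $\lambda^*_D(\mathcal Z)$. Moreover,*
$$L\le\lambda^*_D(\mathcal Z)\le L+\ln(1+L)+3\quad\text{if }L\le D,\qquad \lambda^*_D(\mathcal Z)=(D!)^{1/D}e^{L/D}\quad\text{if }L\ge D.$$
2. *Fix $t\in(0,T)$ and $s=s(t)$. Put $\beta_c=1-\ln s$ if $s\le1$, and $\beta_c=e^{1-s}$ if $s\ge1$. Let $D\to\infty$ with $w\ln(1/a)/D\to\beta\in(0,\infty)$. The minimum of $\mathrm{TV}(q_t,q_T)$ over data with class weight $a$ tends to $1$ if $\beta<\beta_c$, and to $0$ if $\beta>\beta_c$.*

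**Remark 2 (Single versus double exponential).** While $w\ln(1/a)\le D$, no data distribution has a decay rate more than **linear** in $w$. Individual states can still be stiff: (6) allows $\Lambda_1=\mathcal Z$ with $\Lambda_m=m$ for $m\ge2$.

**Remark 3 (The upper bound).** For $D\ge2$, the last inequality in (8) is best possible for every value of $\mathcal Z$. In Theorem 2, take $\Lambda_m=m$ for $m\ge2$. Take $\Lambda_1=1+(\zeta-1)/\epsilon$ with probability $\epsilon$ and $\Lambda_1=1$ otherwise, and let $\epsilon\to0$.

The extremal data in Theorem 3 use a vocabulary that grows with $D$. A fixed vocabulary loses at most a constant factor in $w$. We have not optimized the constant.

**Proposition 1 (Three symbols).** *For every $D\ge1$ and $w\ge1000$, there are data on three non-mask symbols with $a\ge1/2$ such that, for all $t\in(0,T)$,*
$$\Phi_D(2^w,s(t))\le\mathrm{TV}(q_t,q_T)\le\Phi_D(e^{w/1000},s(t)).$$

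The next result treats two subjects of [9] in every dimension: the number of remaining masks, and varying guidance. Let $\tau$ be the time, in the clock $s$, at which the last token is revealed.

**Proposition 2 (Mask counts and schedules).**

1. *For constant $w$, $\ Dr(t)-\ln\mathcal Z\le\mathbb E_{x\sim q_t}\,m(x)\le Dr(t)$.*
2. *Let the guidance strength be any measurable function of time and state with values in $[0,W]$, where $W>0$. Then*
$$\mathbb E\,\tau\ge\sum_{m=1}^D\frac1{m\vee\lambda^*_D(a^{-W})}.$$
*Constant guidance $W$ attains this bound on the extremal data of Theorem 3.*

Thus constant guidance is on average at most $w\ln(1/a)$ tokens ahead of the unguided sampler, however long the sequence is.

### 4.3 Strong guidance for fixed data

We now fix the data and let $w\to\infty$. For a state with a mask, put $\gamma(x)=\max_{x\to y}\ln\rho(y,x)$. By Lemma 1, $\gamma(x)\ge0$, with equality exactly at flat states. Give each edge $x\to y$ the cost $\gamma(x)-\ln\rho(y,x)\ge0$.

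**Proposition 3.** *Fix the data and $t\in(0,T)$, and let $w\to\infty$.*

1. *If there is no flat state, then $-\ln\mathrm{TV}(q_t,q_T)=\Theta(e^{\gamma_*w})$, where $0<\gamma_*=\min_x\gamma(x)\le\ln(1/a)/D$.*
2. *Otherwise $\mathrm{TV}(q_t,q_T)=\Theta(e^{-Iw})$, where $I\ge0$ is the least cost of a path from $\mathbf N$ to a flat state.*
3. *If $a<1$ and some child of $\mathbf N$ has $h=1$, then $\mathrm{TV}(q_t,q_T)\to1-(1-r(t))^{D-1}$.*

**Remark 4.** The two-token double-exponential rate in [8, Section 4.2] is stated without a condition on the data. Proposition 3 supplies the necessary and sufficient condition, together with the exponent. For example, two classes with disjoint marginal supports in $D=2$ have $\mathrm{TV}(q_t,q_T)\to r(t)>0$.

### 4.4 Sampled distributions

Let $M\ge2$. The *privacy pattern* $\mathcal P(x)$ of $x\in\mathcal X_1$ is the family of coordinate sets $B$ such that no point of another class agrees with $x$ on $B$. This family is upward closed, and it is empty exactly when $x$ lies in another class. Let $\kappa(x)$ be the number of singletons in $\mathcal P(x)$, that is, the number of *private tokens* of $x$.

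Define the weight
$$A(x)=a^w\Lambda(\mathbf N)\,\frac{q_T(x)}{\mu(x)},$$
so that $q_T\propto A\mu$. The conjecture in [8, Appendix D] is that, for all $D\ge2$, more private regions receive larger weights, with privacy defined through the supports and their marginals.

**Theorem 4.** *Let $D\ge1$ and $w>0$.*

1. *If $\kappa(x)=D$, then $A(x)=D$. Otherwise $\kappa(x)<A(x)<D$.*
2. *Suppose $\mathbb E_\mu\kappa>0$. Let $\eta$ be the largest value below $1$ of $h$ on the children of $\mathbf N$, or $0$ if there is none. Then*
$$\mathrm{TV}\Big(q_T,\frac{\kappa\mu}{\mathbb E_\mu\kappa}\Big)\le\frac{D\eta^w}{\mathbb E_\mu\kappa}.$$
3. *Let $\mathcal P,\mathcal P'$ be upward closed families of nonempty coordinate sets, with $k<D$ and $k'<D$ singletons. There are supports $\mathcal X_1=\{u,u'\}$ and $\mathcal X_2$ with $\mathcal P(u)=\mathcal P$ and $\mathcal P(u')=\mathcal P'$, such that every value*
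$$(A(u),A(u'))\in(k,D)\times(k',D)$$
*occurs for data with these supports. If $k=k'=0$, some fixed data with these supports satisfy $q_T(u')\to1$ as $w\to\infty$.*

**Remark 5 (The conjecture).** Part 1 proves the conjectured ordering between fully private points and all others. Part 2 shows that, if a private token exists, the limiting weight is the number of private tokens. Part 3 disproves the general statement for every $D\ge2$: two points that are not fully private can be weighted in either order without changing any support.

**Remark 6 (The overlap can win).** For $D\ge2$, let $\mathcal P$ consist of all sets of size at least two, and let $\mathcal P'=\emptyset$. Then $u$ belongs only to the target class, yet all the mass can move to the shared point $u'$. So the claim in [8, Section 4.2] that the overlap always vanishes needs a hypothesis such as the one in part 2. The derivation there uses $h(x_1,N)^w$ in place of $1/c_{x_1}=h(x_1,N)^w/\mathbb E_\mu[h^w\mid x_1]$.

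## 5 Numerical Examples

The following values are evaluations of the formulas above. No model is trained.

**Decay rates.** Take $a=10^{-3}$ and $w=3$, so that $\mathcal Z\le10^9$.

| $D$ | $1$ | $2$ | $5$ | $10$ | $\ge23$ |
|---|---|---|---|---|---|
| Largest decay rate | $10^9$ | $4.5\times10^4$ | $164$ | $36.0$ | $23.2$ |

At any length and any time, the expected number of revealed tokens exceeds its unguided value by less than $21$.

**Mass moving into the overlap.** Take $D=2$ and the following unnormalized masses. Class $1$ has mass $4$ at each of $(1,1)$ and $(2,2)$. Class $2$ has mass $4$ at each of $(1,3)$ and $(3,1)$, and mass $1$ at each of $(2,3)$, $(3,2)$ and $(2,2)$. The only shared point is $(2,2)$, and as $w\to\infty$,
$$p^{z,w}(2,2)=\frac1{1+(5/4)^w}\to0,\qquad q_T(2,2)=\frac1{1+(3/4)^w}\to1.$$

## 6 Conclusions

We solved guided masked diffusion in every dimension and determined all of its possible convergence curves. The optimal decay rate changes from linear to exponential in $w$ at $w\ln(1/a)=D$. The privacy pattern of a point constrains its weight only through its number of private tokens.

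**Future Work.** We do not know the exact optimal curve for a fixed vocabulary; Proposition 1 determines it only up to a constant factor in $w$. Our results also assume exact scores and exact simulation. Learned conditionals need not come from a joint distribution, and it would be useful to quantify how far they can violate (6).

## Appendix A. Additional Related Work

**Masked Diffusion Models.** The convergence theory in [12, 13] bounds the error of numerical samplers without guidance. We study a different quantity, the relaxation of the exact guided dynamics. Writing the output law of a masked sampler as a sum over unmasking orders is standard (see [14]), and (5) is an instance of it.

**Diffusion Models with Guidance in Discrete Space.** The closest works are [8] and [9]. The normalized rule proposed in [9] has exit rate $m(x)$ by design, so it follows the curve (2). Our results concern the original rule of [7]. Sequential Monte Carlo methods [15, 16] correct guided samplers with Feynman–Kac weights built from jump rates. Zhou et al. [17] study when guidance can be switched off during decoding.

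**Origin of the Tools.** The product identity in (6) is the unbiasedness of a Rosenbluth–Knuth weight [18, 19], and is a jump-chain counterpart of the weights in [15, 16]. Comparing sums of exponentials through products of their rates is due to Bon and Păltănea [20]. Step 1 of Lemma 2 is a form of their comparison with lower bounds on the rates. The construction for Theorem 2 stacks copies of Shamir's secret sharing scheme [21]. The log posterior, which we use for schedules, is tracked in continuous spaces in [22]. To our knowledge, Theorems 2–4 and Propositions 1–3 are new.

## Appendix B. Densities and Convergence Curves

**Proof of Lemma 1.** Fix a masked coordinate and sum over the children that fill it. Then $\sum_y\mu(y|x)=1$ and $\sum_y\mu(y|x)/\rho(y,x)=\sum_yp(y|x)\le1$. Strict convexity of $u\mapsto u^{-w}$ gives $\rho^w\ge1+w(1-1/\rho)$, with equality only at $\rho=1$. Hence $\sum_y\mu(y|x)\rho(y,x)^w\ge1$, with equality exactly when every $\rho(y,x)=1$.

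Summing over the masked coordinates proves the first claim. If every $\rho(y,x)\le1$, then $\Lambda(x)\le m(x)$, so $x$ is flat. ∎

**Proof of Theorem 1.** By (3), the function $v_s(x)=\mathbb P(X_s=x)/\phi(x)$ satisfies
$$\partial_sv_s(x)=-\Lambda(x)v_s(x)+\sum_{x'\to x}v_s(x'),\qquad v_0=\delta_{\mathbf N}.$$
Thus $v(\mathbf N)=e_{\Lambda(\mathbf N)}$, and $v(x)=e_{\Lambda(x)}*\sum_{x'\to x}v(x')$ for $x\ne\mathbf N$. Induction on the number of revealed tokens gives (4).

Let $X^m$ be the visited state with $m$ masks. The sequence $(X^D,\dots,X^0)$ equals a given path $(x^D,\dots,x^0)$ with probability
$$\prod_{m=1}^D\frac{\phi(x^{m-1})}{\phi(x^m)\Lambda(x^m)}=\frac{\phi(x^0)}{\prod_{m=1}^D\Lambda(x^m)}.\tag{9}$$
Summing over $\Gamma(x^0)$ gives (5). ∎

**Proof of Theorem 2.**

*Step 1: necessity.* Mask-free states are absorbing, so $q_t\le q_T$ on them, while $q_T$ vanishes elsewhere. Hence $\mathrm{TV}(q_t,q_T)=\mathbb P(\tau>s)$. Put $\Lambda_m=\Lambda(X^m)$. Given the visited states, the holding times are independent exponentials with these rates, so
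$$\mathrm{TV}(q_t,q_T)=\mathbb P\Big(\sum_{m=1}^D\frac{E_m}{\Lambda_m}>s\Big)\tag{10}$$
with $(E_m)$ independent of $(\Lambda_m)$. The rate $\Lambda_D=\Lambda(\mathbf N)$ is deterministic, and $\Lambda_m\ge m$ by Lemma 1. Each point of $\mathcal X_1$ is the end of $D!$ paths, so (9) gives $\mathbb E\prod_m\Lambda_m=D!\,\mathcal Z$.

*Step 2: realizing deterministic rates.* Given numbers $\ell_m\ge m$, set $g_D=1$ and $g_{m-1}=g_m(m/\ell_m)^{1/w}$. Then $0<g_0\le\dots\le g_D=1$.

Take a finite field $\mathbb F$ with distinct elements $\alpha_1,\dots,\alpha_D$. For $0\le k<D$, let $P_k$ be independent uniform polynomials over $\mathbb F$ of degree less than $k$, with $P_0=0$. Let $\mu$ be the law of the sequence whose $i$-th token is
$$(P_0(\alpha_i),\dots,P_{D-1}(\alpha_i))\in\mathbb F^D.$$
Let $\nu_k$ be the law obtained by replacing $P_k(\alpha)$ with $P_k(\alpha)+\alpha^k$.

Consider $x$ with $\mu(x)>0$. If at most $k$ tokens are revealed, the revealed values of $P_k$ are independent and uniform, so $\nu_k(x)=\mu(x)$. If more than $k$ are revealed, then $\nu_k(x)=0$, since a monic polynomial of degree $k$ has at most $k$ roots. Therefore $\nu_{D-j}(x)=\mu(x)\mathbf 1\{j\le m(x)\}$.

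It follows that the mixture
$$p=g_0\,\mu+\sum_{j=1}^D(g_j-g_{j-1})\,\nu_{D-j}$$
satisfies $p(x)=g_{m(x)}\mu(x)$ on $\mathcal R$. Classes of weight zero are omitted. By (3), every state with $m\ge1$ masks has
$$\Lambda(x)=m\,(g_m/g_{m-1})^w=\ell_m.$$
For these data,
$$a=g_0,\qquad\mathcal Z=a^{-w}=\prod_{m=1}^D\frac{\ell_m}m.\tag{11}$$

*Step 3: realizing random rates.* Suppose the vector in (6) takes the value $\ell^{(j)}$ with probability $\theta_j$. Build $(\mu^{(j)},p^{(j)})$ as in Step 2, on disjoint vocabularies. Put $\mu=\sum_j\theta_j\mu^{(j)}$ and $p=\sum_j\theta_jp^{(j)}$. Then $p\ge a\mu$ for $a=\min_jg_0^{(j)}$, so Assumption 1 holds.

On states other than $\mathbf N$ that use vocabulary $j$, we have $\phi=\theta_j\phi^{(j)}$. The total rate from $\mathbf N$ into that vocabulary is therefore $\theta_j\Lambda_D$. So the first jump has rate $\Lambda_D$ and selects $j$ with probability $\theta_j$, after which the exit rates are $\ell^{(j)}_m$. By Step 1, the TV curve is $V$ and $\mathcal Z=\zeta$. ∎

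## Appendix C. Optimal Convergence Rates

### C.1 The fastest curve

Fix $s>0$. For $\ell\in(0,\infty)^D$, write $G(\ell)=\mathbb P(\sum_mE_m/\ell_m>s)$.

**Lemma 2.** *On $\{\ell:\ell_m\ge m,\ \prod_m\ell_m=D!\,\zeta\}$, the unique minimizer of $G$ is $\ell_m=m\vee\lambda^*_D(\zeta)$. The minimum $\Phi_D(\zeta,s)$ is strictly decreasing and strictly convex in $\zeta\in[1,\infty)$.*

**Proof.** Let $C_\ell=e_{\ell_1}*\dots*e_{\ell_D}$, and let $\sigma$ be the law of $\sum_{m\ne i}E_m/\ell_m$. Then
$$G(\ell)=1-\int_{[0,s]}\big(1-e^{-\ell_i(s-u)}\big)\,\sigma(du).$$
Since $(e_{\ell_i}*e_{\ell_i})(u)=ue^{-\ell_iu}$, differentiation gives
$$\ell_i\,\partial_iG(\ell)=-\ell_i\,(e_{\ell_i}*e_{\ell_i}*\sigma)(s)=-\Big(\prod_m\ell_m\Big)(C_\ell*e_{\ell_i})(s).\tag{12}$$

*Step 1: the minimizer.* The constraint set is compact, so a minimizer $\ell$ exists. Suppose that $\ell_j>j$ and $\ell_i<\ell_j$ for some $i,j$. Replacing $(\ell_i,\ell_j)$ by $(\ell_ie^\epsilon,\ell_je^{-\epsilon})$ is feasible for small $\epsilon>0$. By (12), the derivative of $G$ at $\epsilon=0$ is
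$$-D!\,\zeta\,\big(C_\ell*(e_{\ell_i}-e_{\ell_j})\big)(s)<0,$$
a contradiction. So every coordinate above its lower bound equals $\lambda=\min_i\ell_i$. This means $\ell_m=m\vee\lambda$ for all $m$, and (7) gives $\lambda=\lambda^*_D(\zeta)$.

*Step 2: convexity.* The minimum is continuous in $\zeta$. Exclude the finitely many $\zeta$ with $\lambda\in\{1,\dots,D\}$. Near any other $\zeta$, a fixed number $k\ge1$ of coordinates equal $\lambda$, the others are constant, and $\zeta=\lambda^k/k!$. Thus $d\ln\lambda/d\zeta=1/(k\zeta)$, and (12) gives
$$\partial_\zeta\Phi_D(\zeta,s)=-D!\,\big(e_{1\vee\lambda}*\dots*e_{D\vee\lambda}*e_\lambda\big)(s).$$
The convolution is positive and strictly decreasing in $\lambda$, and $\lambda$ is strictly increasing in $\zeta$. So the derivative is negative and strictly increasing. ∎

**Proof of Theorem 3.** The upper bound follows from (10), $\Lambda_m\ge m$ and (2).

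For the lower bound, let $U=\prod_m(\Lambda_m/m)\ge1$, so that $\mathbb EU=\mathcal Z$. By (10), Lemma 2 and Jensen's inequality,
$$\mathrm{TV}(q_t,q_T)=\mathbb E\,G(\Lambda_1,\dots,\Lambda_D)\ge\mathbb E\,\Phi_D(U,s)\ge\Phi_D(\mathcal Z,s)\ge\Phi_D(a^{-w},s).$$
By uniqueness and strict convexity, $\mathrm{TV}(q_t,q_T)=\Phi_D(\mathcal Z,s)$ holds exactly when $\Lambda_m=m\vee\lambda^*_D(\mathcal Z)$ almost surely for all $m$. Every state of $\mathcal R$ is visited with positive probability, which gives the stated criterion.

For attainment, apply Step 2 of the proof of Theorem 2 with $\ell_m=m\vee\lambda_D^*(a^{-w})$. By (7) and (11), these data have class weight $a$ and $\mathcal Z=a^{-w}$. ∎

**Proof of Corollary 1.** (1) Write $\lambda=\lambda^*_D(\mathcal Z)$. Keeping only the term $m=1$ in the definition of $\Phi_D$ gives $\Phi_D(\mathcal Z,s)\ge e^{-\lambda s}$.

Let $\Lambda_{\min}$ be the least exit rate among states with a mask. Let $\pi_*>0$ be the probability of visiting one fixed state that attains it. Holding at that state gives a lower bound on (10), and comparison with a gamma variable gives an upper bound:
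$$\pi_*e^{-s\Lambda_{\min}}\le\mathrm{TV}(q_t,q_T)\le(1+s\Lambda_{\min})^{D-1}e^{-s\Lambda_{\min}}.\tag{13}$$
So the decay rate is $\Lambda_{\min}$. It is at most $\lambda$, with equality for the extremal data.

By (7), $\mathcal Z\le e^\lambda$, so $\lambda\ge L$. If $L\ge D$, then $\lambda\ge D$ and (7) reads $\lambda^D=D!\,\mathcal Z$. If $L=0$, then $\lambda=1$. If $0<L\le D$, take $k=\lceil L\rceil$ and $y=(1+\frac12\ln k)/k\le1$. The bound $k!\le e\sqrt k\,(k/e)^k$ gives
$$\lambda\le(k!\,e^L)^{1/k}\le ke^y\le k(1+2y)=k+2+\ln k\le L+3+\ln(1+L).$$

(2) By Theorem 3, the minimum is $\Phi_D(a^{-w},s)$. Now write $\lambda=\lambda^*_D(a^{-w})$. By part 1 and Stirling's formula, $\lambda/D\to c$, where $c=\beta$ for $\beta\le1$ and $c=e^{\beta-1}$ for $\beta\ge1$.

The sum $\sum_mE_m/(m\vee\lambda)$ has variance at most $D/\lambda^2\to0$. Its mean tends to $\int_0^1du/(u\vee c)$, which is $1-\ln\beta$ for $\beta\le1$ and $e^{1-\beta}$ for $\beta\ge1$. This limit is strictly decreasing in $\beta$ and equals $s$ at $\beta_c$. Chebyshev's inequality completes the proof. ∎

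### C.2 Three symbols

**Proof of Proposition 1.** The lower bound is (8). Put $L=w/1000\ge1$, $\lambda=\lambda^*_D(e^L)$ and $n=\min(D,\lfloor\lambda\rfloor)$. By (10) and Lemma 1, it suffices to construct data with $\Lambda(x)\ge\lambda$ whenever $1\le m(x)\le n$.

*Step 1: the data.* Under $p$, let the tokens $\xi_i$ be independent, with values $-1,0,1$ of probabilities $\frac14,\frac12,\frac14$. Put $K=\lceil2\sqrt n\rceil\le3\sqrt n$ and $f(u)=\operatorname{dist}(u,2K\mathbb Z)/K\in[0,1]$. Assign a sequence $x$ to the target class with probability $\frac12(1+f(\sum_ix_i))$, and to a second class otherwise. Then $a\ge1/2$.

A state with $m$ masks and revealed sum $u$ has
$$h=\tfrac12(1+F_m(u)),\qquad F_m(u)=\mathbb Ef(u+\xi_1+\dots+\xi_m).$$

*Step 2: every state with $1\le m\le n$ has a better child.* Let $Y$ be simple random walk started at $2u+1$, and let $\varepsilon(v)=\operatorname{sgn}\sin(\pi v/(2K))$. Each $2\xi_i$ has the law of two steps of $Y$, and $f(v+1)-f(v)=\varepsilon(2v+1)/K$ for integers $v$. Hence
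$$F_{m-1}(u+1)-F_{m-1}(u)=\mathbb E\,\varepsilon(Y_{2m-2})/K.$$
The function $\varepsilon$ is odd about each point of $2K\mathbb Z$ and constant between consecutive such points. By reflection, $|\mathbb E\,\varepsilon(Y_{2m-2})|$ is the probability that $Y$ avoids $2K\mathbb Z$ for $2m-2$ steps.

Let $j=\lceil2\sqrt m\rceil\le\min(K,3\sqrt m)$. By gambler's ruin, $Y$ reaches distance at least $j$ from $2K\mathbb Z$ before hitting that set with probability at least $1/j$. By Kolmogorov's inequality, it then avoids the set for $2m$ more steps with probability at least $1-2m/j^2\ge1/2$. Therefore
$$|F_{m-1}(u+1)-F_{m-1}(u)|\ge\frac1{2jK}\ge\frac1{18\sqrt{mn}}.$$

The value $F_m(u)$ is an average of $F_{m-1}(u-1)$, $F_{m-1}(u)$ and $F_{m-1}(u+1)$ with weights at least $1/4$. So the largest of these three exceeds $F_m(u)$ by at least $1/(72\sqrt{mn})$. Since $1+F_m\le2$, each masked coordinate has a child with
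$$\rho\ge1+\frac1{144\sqrt{mn}},\qquad\text{and hence}\qquad\ln\rho\ge\frac1{145\sqrt{mn}}.$$

*Step 3: the exit rates.* Put $b=w/(145n)$ and $\theta=\sqrt{n/m}\ge1$. Since $R(y,x)=p(y|x)\rho(y,x)^{1+w}$, Step 2 gives
$$\Lambda(x)\ge\frac m4e^{b\theta}=\frac n4\theta^{-2}e^{b\theta}.$$
By (7), $e^L=\lambda^n/n!$. Using $n^n/n!\ge2^{n-1}$, we get $L\ge(n-1)\ln2+n\ln(\lambda/n)$, where both terms are nonnegative. Thus $n\le2.5L$ and
$$b\ge6L/n\ge2+\ln(\lambda/n).$$
In particular $b\ge2$, so $\theta^{-2}e^{b\theta}$ is increasing for $\theta\ge1$. We conclude that $\Lambda(x)\ge ne^b/4\ge\lambda$. ∎

### C.3 Mask counts and schedules

**Proof of Proposition 2.** (1) Each jump removes one mask, so $\frac d{ds}\mathbb E\,m(X_s)=-\mathbb E\,\Lambda(X_s)$. Hence
$$\mathbb E\,m(X_s)=De^{-s}-\int_0^se^{-(s-u)}\,\mathbb E[\Lambda(X_u)-m(X_u)]\,du.$$
The integrand is nonnegative. Given the path, the mean time spent with $m$ masks is $1/\Lambda_m$. So the integral is at most
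$$\mathbb E\sum_m\Big(1-\frac m{\Lambda_m}\Big)\le\mathbb E\ln\prod_m\frac{\Lambda_m}m\le\ln\mathcal Z.$$

(2) Let $R_s$ and $\Lambda_s$ be the time-dependent rates. They are bounded and $\Lambda_s(x)\ge m(x)$, so all $D$ jumps occur almost surely. The drift of $\ln h$ is $\Delta_s(x)=\sum_yR_s(y,x)\ln\rho(y,x)$. We claim that, for $m(x)\ge1$,
$$W\Delta_s(x)\ge\Lambda_s(x)\ln\frac{\Lambda_s(x)}{m(x)}\ge0.\tag{14}$$
If the current strength $w$ is positive, then $w\Delta_s(x)=\sum_yR_s(y,x)\ln\frac{R_s(y,x)}{\mu(y|x)}$. Since $\sum_y\mu(y|x)=m(x)$, the log-sum inequality and $w\le W$ give (14). If $w=0$, then $\Lambda_s(x)=m(x)$ and $\Delta_s(x)$ is a sum of relative entropies, so (14) holds again.

On states with $m$ masks, the measure $\omega_m(ds,x)=\mathbb P(X_s=x)\Lambda_s(x)\,ds$ is the joint law of the time and state at which the chain leaves that level. It is therefore a probability measure. We have $\mathbb E\tau=\sum_m\int\Lambda^{-1}d\omega_m$. By (14) and the forward equation,
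$$\sum_m\int\ln\frac\Lambda m\,d\omega_m\le W\big(\mathbb E\ln h(X_\tau)-\ln a\big)\le W\ln\frac1a.$$

Let $\lambda=\lambda_D^*(a^{-W})$. On $[m,\infty)$, the function $v\mapsto1/v+\lambda^{-1}\ln(v/m)$ is minimized at $m\vee\lambda$. Integrating against $\omega_m$ and summing over $m$ gives
$$\mathbb E\tau+\frac{W\ln(1/a)}\lambda\ge\sum_m\frac1{m\vee\lambda}+\frac1\lambda\sum_m\ln\frac{m\vee\lambda}m.$$
By (7), the last sum equals $W\ln(1/a)$, which proves the bound. The extremal data have exit rates $m\vee\lambda$ and so attain it. ∎

## Appendix D. Strong Guidance for Fixed Data

**Proof of Proposition 3.** By (3), $\Lambda(x)=\Theta(e^{w\gamma(x)})$. So an edge of cost $c$ has jump probability $\Theta(e^{-wc})$. There are finitely many paths, so each state is visited with probability $\Theta(e^{-wc})$, where $c$ is now the least cost of reaching it.

(1) Here $\Lambda_{\min}=\Theta(e^{\gamma_*w})$ and $\ln(1/\pi_*)=O(w)$. By (13), $-\ln\mathrm{TV}(q_t,q_T)=s\Lambda_{\min}+O(w)$. Along a complete path of cost zero, $\ln h$ starts at $\ln a$ and increases by at least $\gamma_*$ at each of $D$ steps. Since $h\le1$, we get $D\gamma_*\le\ln(1/a)$.

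(2) The path contains a flat state with probability $\Theta(e^{-Iw})$. Given such a path, one exit rate is at most $D$, so $\tau>s$ with probability at least $e^{-Ds}$. On every other path, all exit rates grow exponentially in $w$. By the gamma bound used in (13), these paths contribute $o(e^{-Iw})$ to (10).

(3) Here $\Lambda(\mathbf N)\to\infty$, and the first jump reaches a state with $h=1$ with probability tending to one. By Lemma 1, this state and its descendants are flat as long as they have a mask. So $\tau$ converges in law to $\sum_{m<D}E_m/m$, and (2) gives the limit. ∎

## Appendix E. Sampled Distributions

**Proof of Theorem 4.** Let $x^{(i)}$ be the state that reveals only coordinate $i$ of $x$. This token is private exactly when $h(x^{(i)})=1$.

(1) By (5),
$$A(x)=\sum_{\Gamma(x)}h(x)^w\prod_{m=1}^{D-1}\frac1{\Lambda(x^m)}.$$
Each of the $D!$ terms lies in $(0,1/(D-1)!]$. By Lemma 1, a term equals $1/(D-1)!$ exactly when $h(x)=1$ and $x^{D-1},\dots,x^1$ are all flat. Again by Lemma 1, this is equivalent to $h(x^{D-1})=1$. Exactly $\kappa(x)(D-1)!$ paths have this property, which proves the claim.

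(2) Put $J=a^w\Lambda(\mathbf N)=\sum_i\mathbb E_{x\sim\mu}\,h(x^{(i)})^w$. Then $\mathbb E_\mu\kappa\le J\le\mathbb E_\mu\kappa+D\eta^w$. By part 1, $q_T\ge\kappa\mu/J$ pointwise. So the TV distance is at most $1-\mathbb E_\mu\kappa/J\le D\eta^w/\mathbb E_\mu\kappa$.

(3) Let $u=(1,\dots,1)$ and $u'=(2,\dots,2)$, each with unnormalized mass $1$ in class $1$. Class $2$ consists of the following points, where $b,b'>0$:

- for each nonempty $B\notin\mathcal P$, the point equal to $1$ on $B$ and $3$ elsewhere, with mass $b$;
- for each nonempty $B\notin\mathcal P'$, the point equal to $2$ on $B$ and $3$ elsewhere, with mass $b'$.

The complement of an upward closed family is downward closed, so $\mathcal P(u)=\mathcal P$ and $\mathcal P(u')=\mathcal P'$.

Let $n_i$ count the sets $B\notin\mathcal P$ that contain $i$, and define $n_i'$ likewise for $\mathcal P'$. Then $n_i=0$ exactly when $\{i\}\in\mathcal P$, and $h(u^{(i)})=1/(1+bn_i)$. The first revealed token determines the output, so $q_T(u)=\sum_i\phi(u^{(i)})/\Lambda(\mathbf N)$. Therefore
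$$A(u)=\sum_{i=1}^D(1+bn_i)^{-w},\qquad A(u')=\sum_{i=1}^D(1+b'n_i')^{-w}.$$
As $b$ and $b'$ range over $(0,\infty)$, these values range independently over $(k,D)$ and $(k',D)$.

If $k=k'=0$, choose $b'\max_in_i'<b\min_in_i$. Then $q_T(u)/q_T(u')=A(u)/A(u')\to0$ as $w\to\infty$. ∎
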